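\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\LS}{\operatorname{LS}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Exact switching linear regression in time polynomial in the number of modes, for random low-dimensional data with weakly overlapping modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
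\maketitle

\begin{abstract}
Least squares switching linear regression is NP-hard even in dimension two, and the known exact methods have complexity bounds exponential in the number $n$ of modes. We remove this exponential dependence for random data in any fixed dimension. Our algorithm either returns an exact global minimizer with a certificate or reports failure. On $N\geq Cn\log^3N$ independent data points, it succeeds with high probability in $O(nN\log n)+n^{O(1)}$ operations. The analysis assumes comparable mode probabilities, bounded regressors that do not concentrate near hyperplanes, a noise density with a Gaussian envelope of known scale $\sigma$, and a small overlap between the modes. For modes drawn uniformly in a cube of dimension at least two and regressors bounded away from zero, $\sigma\leq1/(n\log^7n)$ is enough. For such systems we also prove that, with high probability, there is no duality gap between switching regression and the bounded-error estimation of a single model with one threshold per point. Finally, we show that the problem is NP-hard under randomized reductions when the overlap is merely bounded by a constant, and that certification in time polynomial in both $n$ and the dimension would give efficient quantum algorithms for lattice problems.
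\end{abstract}

\section{Introduction}

This paper deals with the global minimization of the squared error of a switching linear model, a basic task in hybrid system identification. Given $N$ data points in dimension $d$, the task is to fit $n$ linear models without knowing which of them generated each point.

The problem is NP-hard \cite{Lauer16}. It remains so for $d=2$, since it contains the covering of points by lines \cite{MT}. The exact algorithm of \cite{Lauer16} takes time $N^{O(dn^2)}$. For the related problem with orthogonal distances, \cite{Bentert} gives an algorithm with an exponent linear in $n$ and proves W[1]-hardness in $n$ in the plane. On the practical side, Lauer \cite{Lauer18} showed that a branch-and-bound search over the parameters can certify solutions for thousands of points and two or three modes. He identified $n$ as the main obstacle and, for large $n$, suggested estimating the modes one at a time by bounded-error estimation, which gives up the certificate for the switching problem. He left open the average time complexity under a distribution of the data.

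Other lines of work do not settle the dependence on $n$. Algorithms for mixtures of linear regressions, from \cite{Yi} to the recent polynomial-time method of \cite{MLR}, estimate the generating parameters. They do not aim at computing or certifying the minimum of the empirical cost. Column generation solves clusterwise regression exactly \cite{Carbonneau}, but comes with no polynomial bound. The closest guarantees that we know of concern the linear relaxation of $k$-median clustering, which recovers clusters drawn from sufficiently separated balls \cite{NW,Awasthi,DM}. Such a separation is not available here. The hyperplanes of the modes intersect, so under Gaussian noise a positive fraction of the points is closer to a wrong mode, and the optimal partition is not the generating one.

\paragraph*{Contribution}
We consider independent data in fixed dimension, under the regularity conditions of Assumption~\ref{ass:model}. The overlap of the modes is measured by two numbers. The first, $\kappa$, is the noise level times the largest sum of inverse distances from one mode to the others. The second, $M$, is the largest number of modes that nearly agree at one regressor.
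\begin{itemize}
\item If $\kappa M^3\log^2(n/\delta)$ is below a constant, $N\geq Cn\log^3N$ and $\delta\geq1/N$, an exact minimizer is computed and certified in $O(nN\log n)+n^{O(1)}$ operations with probability $1-O(\delta)$ (Theorem~\ref{thm:main}). For comparison, one direct evaluation of the cost takes $nN$ operations. The validity of the certificate does not depend on any statistical assumption.
\item Under a further bound on the overlap, the optimal value equals that of a dual problem built on a single $d$-dimensional saturated loss, with high probability (Theorem~\ref{thm:dual}). The two problems studied in \cite{Lauer18} are then dual to each other, provided that each point has its own error threshold.
\item Neither small overlap nor low dimension can be dropped, under standard complexity assumptions. The problem is hard for $d=2$, $\kappa\leq1$ and $M\leq4$ (Theorem~\ref{thm:np}). Hence, for bounded $M$, our condition on $\kappa$ is optimal up to a factor $O(\log^2n)$. When $d$ grows with $n$, certification is as hard as worst-case lattice problems, even for well separated modes (Theorem~\ref{thm:lattice}).
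\end{itemize}
The algorithm first uses one bounded-error problem to confine each optimal parameter vector to its own box. It then shrinks all boxes together, without branching, by iterating the constant-classification idea of \cite{Lauer18}. This does not classify every point. The main step of the analysis shows that the remaining points link the modes in a subcritical random hypergraph, whose components can be solved separately.

\paragraph*{Paper organization}
Section~\ref{sec:general} introduces the problem, its relaxation and the algorithm. Section~\ref{sec:switch} proves correctness and Sect.~\ref{sec:average} bounds the average complexity. Duality is treated in Sect.~\ref{sec:dual}, hardness in Sect.~\ref{sec:limits} and open issues in Sect.~\ref{sec:conclusion}.

\paragraph*{Notation}
Vectors and matrices are in bold. We write $\|\cdot\|$ for the maximum norm and the induced matrix norm, $(t)_+=\max\{0,t\}$, $I=\{1,\dots,N\}$, $\Q=\{1,\dots,n\}$ with $n\geq2$, and $m=N/n$. The residual of a point is $e_i(\w)=y_i-\w^T\x_i$. The regressors are scaled so that $\|\x_i\|_1\leq1$, which makes $e_i$ $1$-Lipschitz. The letters $c,C$ denote positive constants that depend only on $d$ and on the constant $A\geq1$ of Assumption~\ref{ass:model}. Without an index, they may change from line to line. Upper bounds on time count arithmetic operations, square roots and comparisons of real numbers.

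\section{General approach}
\label{sec:general}

The problem of interest is
\begin{equation}\label{eq:sw}
J^*=\min_{\w_1,\dots,\w_n\in\R^d}\ \sum_{i\in I}\min_{j\in\Q}e_i(\w_j)^2 .
\end{equation}
For $P\subseteq I$, possibly empty, let $\w_P$ be a least squares fit to the points of $P$ and let $\LS(P)$ be its sum of squared residuals. Then $J^*$ is the value of the set partitioning program
\begin{equation}\label{eq:lp}
\min_{z\geq0}\ \sum_Pz_P\LS(P)\quad\text{s.t.}\quad\sum_Pz_P=n,\qquad\sum_{P\ni i}z_P=1\quad(i\in I)
\end{equation}
in integer variables. The same program in real variables is called the \emph{relaxation}. We treat both at once.

For a finitely supported measure $\mu$ of mass $n$ on $\R^d$, let $J(\mu)=\sum_iJ_i(\mu)$, where
\begin{equation}\label{eq:Ji}
J_i(\mu)=\min_{0\leq\nu_i\leq\mu,\ \nu_i(\R^d)=1}\int e_i^2\,d\nu_i
=\int_0^\infty\big(1-\mu\{\w:e_i(\w)^2\leq s\}\big)_+\,ds .
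\end{equation}
Call $\mu$ \emph{integer} if it is a sum of $n$ unit atoms. In that case $J(\mu)$ is the cost in \eqref{eq:sw}.

\begin{lemma}\label{lem:measure}
Let $z$ be optimal for the integer program (resp.\ the relaxation), and let $\mu_z$ put mass $z_P$ at each $\w_P$. Then $\mu_z$ minimizes $J$ over integer (resp.\ all) measures. Moreover, if $z_P>0$ and $i\in P$, then $\mu_z\{\w:|e_i(\w)|<|e_i(\w_P)|\}<1$.
\end{lemma}
\begin{proof}
Take any $\mu$ and minimizers $\nu_i$ in \eqref{eq:Ji}, chosen to be unit atoms if $\mu$ is integer. For each atom $\w$ and $s\in[0,\mu\{\w\})$, give weight $ds$ to the set $\{i:\nu_i\{\w\}>s\}$. This yields a solution of \eqref{eq:lp} of cost at most $J(\mu)$, which is integer if $\mu$ is.

Conversely, the part of $\mu_z$ that comes from the sets containing $i$ is feasible in \eqref{eq:Ji}, so $J(\mu_z)$ is at most the cost of $z$. Hence $\mu_z$ is optimal and each of these parts attains the minimum in \eqref{eq:Ji}. It cannot then charge $\w_P$ if a unit of mass with smaller residuals is available.
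\end{proof}

The link with bounded-error estimation goes through the saturated loss with thresholds $\tau_i\geq0$ and the corresponding gain:
\[
S_\tau(\w)=\sum_{i\in I}\min\{e_i(\w)^2,\tau_i\},\qquad
G_\tau(\w)=\sum_{i\in I}\tau_i-S_\tau(\w)=\sum_{i\in I}(\tau_i-e_i(\w)^2)_+ .
\]
For equal thresholds, $S_\tau$ is the cost $J^2_{\rm BE}$ of \cite{Lauer18}. To bound such functions globally we use the following tool. A \emph{slab} is a set $\{\w:|y-\w^T\x|\leq s\}$.

\begin{fact}[\cite{Matousek}]\label{fact:count}
Given $K$ slabs in $\R^d$ and $R\geq2$, one can compute deterministically, in time $O(K\log R+R^C)$, a weighted family of at most $R^C$ slabs whose total weight at every $\w$ is within $K/R$ of the number of given slabs containing $\w$.
\end{fact}
This is obtained by keeping one representative of each class in a simplicial partition of the points $(\x,y,s)$. The resulting weight is constant on the faces of an arrangement of hyperplanes, which can be listed in time $R^{O(1)}$.

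Algorithm~\ref{alg:main} summarizes the method. Its constants $\epsilon,C_1,\rho,C_3$ depend only on $d$ and $A$ and are fixed in Sect.~\ref{sec:average}. Its correctness does not depend on their values.

\begin{algorithm}
\caption{Certified switching regression.\label{alg:main}}
\textbf{Input:} the data, $n$, a noise scale $\sigma$ and $\delta\in[1/N,1/2]$. Divide the outputs by $\sigma$ and set $L=\log(n/\delta)$. Report failure as soon as a check fails.
\begin{enumerate}
\item \textbf{Estimate.} Approximate $\Phi(\w)=|\{i:|e_i(\w)|\leq\epsilon\}|$ within $m/(6A)$ by Fact~\ref{fact:count}. Take a point in each face where the approximation is at least $m/(2A)$. Keep a maximal subset of these points with mutual distances above $2C_1$. Check that it has $n$ elements $\ba_1,\dots,\ba_n$.
\item \textbf{Localize.} Check the conditions \eqref{eq:size} and \eqref{eq:test}.
\item \textbf{Contract.} Let $\rho_t=2^{-t}\rho$, and let $T$ be the largest $t\geq0$ with $\rho_t\geq C_3L/m$, or $0$ if there is none. Compute the sets \eqref{eq:H} for $t=0,\dots,T$, and check \eqref{eq:contract} for $t<T$.
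\item \textbf{Enumerate} the labelings of each component of undecided points. Return the least squares fits of the best labeling, in the original scale.
\end{enumerate}
\end{algorithm}

\section{Switching linear regression}
\label{sec:switch}

The data are arbitrary in this section.

\subsection{Localization based on a saturated loss}

Let $B_j=\{\w:\|\w-\ba_j\|\leq\rho\}$, $r_i=\min_j|e_i(\ba_j)|$ and $b_i=r_i+\rho$. The \emph{core} of mode $j$ is
\[
K_j=\{i:\ |e_i(\ba_j)|\leq\rho\ \text{ and }\ |e_i(\ba_k)|\geq7A\rho\ \text{ for all }k\neq j\}.
\]
Set $\lambda=16Am\rho^2$. Use the thresholds $\tau_i=r_i^2+\lambda/|K_j|$ for $i\in K_j$, and $\tau_i=b_i^2$ for points in no core. Step~2 checks that
\begin{gather}
\text{the $B_j$ are disjoint and}\quad m/(2A)\leq|K_j|\leq2Am\quad(j\in\Q),\label{eq:size}\\
G_\tau<\lambda\ \text{ outside }\textstyle\bigcup_jB_j,\qquad G_\tau<3\lambda/2\ \text{ on }\R^d.\label{eq:test}
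\end{gather}
These conditions involve only $d$ variables, but they localize all $nd$ parameters.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:size} and \eqref{eq:test}. If $\mu$ minimizes $J$ over integer measures, or over all measures, then $\mu(B_j)=1$ for all $j$.
\end{lemma}
\begin{proof}
By \eqref{eq:size}, $8\rho^2\leq\lambda/|K_j|\leq32A^2\rho^2$. Hence, for $i\in K_j$,
\begin{equation}\label{eq:core}
\tau_i-b_i^2\geq\frac{\lambda}{|K_j|}-3\rho^2\geq\frac{\lambda}{2|K_j|},\qquad
e_i^2\geq36A^2\rho^2>\tau_i\ \text{ on }B_k\text{ for }k\neq j .
\end{equation}
Let $\alpha_j=(1-\mu(B_j))_+$. Write $\mu=\mu_0+\nu$, where $\mu_0$ is supported on the boxes and $\mu_0(B_j)=1-\alpha_j$. In the integer case, choose $\mu_0$ to be a sum of unit atoms. The surplus $\nu$ has mass $\sum_j\alpha_j$ and charges $B_j$ only if $\alpha_j=0$. Let $\mu'$ be $\mu_0$ plus a mass $\alpha_j$ at each $\ba_j$. It has unit mass in each box and is integer if $\mu$ is.

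Set $\tau'_i=\tau_i$ if $i\in K_j$ with $\alpha_j>0$, and $\tau'_i=b_i^2$ otherwise. By \eqref{eq:Ji},
\[
J_i(\mu)\geq\int_0^{\tau'_i}\big(1-\mu_0\{e_i^2\leq s\}\big)_+\,ds-\int(\tau'_i-e_i^2)_+\,d\nu .
\]
We have $e_i^2\leq b_i^2\leq\tau_i'$ on one whole box, so the integrand defining $J_i(\mu')$ vanishes beyond $\tau_i'$. As $\mu_0\leq\mu'$, the first integral above is at least $J_i(\mu')$. If $i\in K_j$ with $\alpha_j>0$, only $B_j$ contributes to it by \eqref{eq:core}, and it equals $J_i(\mu')+\alpha_j(\tau_i-r_i^2)$. Summing over $i$ gives
\[
J(\mu)-J(\mu')\geq\lambda\sum_j\alpha_j-\int G_{\tau'}\,d\nu=\int(\lambda-G_{\tau'})\,d\nu .
\]
Outside the boxes, $G_{\tau'}\leq G_\tau<\lambda$. On a box $B_j$ with $\alpha_j=0$, we have $e_i^2\leq b_i^2$ for $i\in K_j$, so \eqref{eq:core} gives $G_{\tau'}\leq G_\tau-\lambda/2<\lambda$. The optimality of $\mu$ therefore forces $\nu=0$, and all $\alpha_j$ vanish.
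\end{proof}

Condition \eqref{eq:test} is checked as follows. With $u=1/(8n)$, the term $(\tau_i-e_i^2)_+$ is within $u$ of $u$ times the number of integers $k\geq1$ with $e_i^2\leq ku\leq\tau_i$. Thus $G_\tau$ is within $m/8$ of $u$ times a count over at most $8n\sum_i\tau_i$ slabs. Approximating this count within $N$ by Fact~\ref{fact:count} gives a function $\widetilde G$ with $|\widetilde G-G_\tau|\leq m/4$. We add the facets of the boxes to the arrangement and accept if $\widetilde G+m/4$ satisfies \eqref{eq:test} on all faces. Acceptance implies \eqref{eq:test}, and it occurs whenever \eqref{eq:test} holds with a margin $m$.

\subsection{Contraction based on constant classifications}

Each point keeps a nonempty set of candidate modes. Starting from $\ba_j^0=\ba_j$ and $H_i^{-1}=\Q$, let
\begin{equation}\label{eq:H}
H_i^t=\Big\{j\in H_i^{t-1}:\ |e_i(\ba_j^t)|\leq\min_{k\in H_i^{t-1}}|e_i(\ba_k^t)|+2\rho_t\Big\}.
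\end{equation}
A point is \emph{undecided} if it has at least two candidates. Let $I_j^t=\{i:H_i^t=\{j\}\}$ and $\V_j^t=\sum_{i\in I_j^t}\x_i\x_i^T$. The next center $\ba_j^{t+1}$ is the least squares fit to $I_j^t$. Step~3 checks, for all $j$, that $\V_j^t$ is invertible and that
\begin{equation}\label{eq:contract}
\|(\V_j^t)^{-1}\|\sum_{i\text{ undecided},\ j\in H_i^t}\big(|e_i(\ba_j^t)|+\rho_t\big)\leq\rho_{t+1}.
\end{equation}

\begin{lemma}\label{lem:contract}
Suppose that Step~2 and the checks of all rounds before $t$ succeed. Let $z$ be optimal for the integer program or for the relaxation, and let $z_P>0$ with $\w_P\in B_j$. Then
\[
\|\w_P-\ba_j^t\|\leq\rho_t\qquad\text{and}\qquad I_j^t\subseteq P\subseteq\{i:j\in H_i^t\}.
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:measure} and~\ref{lem:local}, $\mu_z$ has unit mass in each box. We use induction on $t$. The norm bound holds at $t=0$. Assume it at round $t$ for all atoms.

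Let $i\in P$. If \eqref{eq:H} removed $j$ because of a mode $k$, all the mass in $B_k$ would have a residual smaller than $|e_i(\w_P)|$, against Lemma~\ref{lem:measure}. This gives the second inclusion. A point of $I_j^t$ is therefore covered only by sets with fits in $B_j$. Their total weight is one, so it belongs to all of them.

Finally, the normal equations for $P$ and $I_j^t$ give
\begin{equation}\label{eq:normal}
\V_j^t(\w_P-\ba_j^{t+1})=\sum_{i\in P\setminus I_j^t}e_i(\w_P)\x_i ,
\end{equation}
and \eqref{eq:contract} yields the norm bound at round $t+1$.
\end{proof}

\subsection{Enumeration}

Call two undecided points adjacent if their sets $H_i^T$ intersect. Step~4 minimizes $\sum_j\LS(\{i:p_i=j\})$ over all labelings $p_i\in H_i^T$. Different connected components involve different modes, so they are treated separately. Once the second moments of the sets $I_j^T$ are known, a component with $s$ points and at most $h$ candidates per point takes $O(sh^s)$ operations.

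\begin{proposition}\label{prop:sound}
On every data set, Algorithm~\ref{alg:main} either reports failure or returns a global minimizer of \eqref{eq:sw}.
\end{proposition}
\begin{proof}
Every labeling costs at least $J^*$. By Lemma~\ref{lem:contract}, an optimal one is among those examined.
\end{proof}

\section{Average complexity}
\label{sec:average}

We now let the data come from a switching system with distinct parameter vectors $\bt_1,\dots,\bt_n$.

\begin{assumption}\label{ass:model}
The triples $(\x_i,q_i,\xi_i)$ are independent copies of $(\x,q,\xi)$, and $y_i=\bt_{q_i}^T\x_i+\xi_i$. Moreover:
\begin{enumerate}
\item[(a)] $\x$ lies in a subset $\mathcal X$ of the unit $\ell_1$ ball, and $\Pr(|\bv^T\x|\leq t)\leq At/\|\bv\|$ for all $\bv\neq0$ and $t>0$;
\item[(b)] $1/(An)\leq\Pr(q=j\mid\x)\leq A/n$ for all $j\in\Q$;
\item[(c)] given $(\x,q)$, the noise has a density bounded by $(A/\sigma)\exp(-\xi^2/(2\sigma^2))$.
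\end{enumerate}
\end{assumption}
Condition (a) holds for regressors with a bounded density, with or without an added constant component. The noise need not be centered. The overlap is described by
\[
\kappa_{jk}=\frac{\sigma}{\|\bt_j-\bt_k\|},\qquad
\kappa=\max_j\sum_{k\neq j}\kappa_{jk},\qquad
M=\max_{\x\in\mathcal X,\ y\in\R}\big|\{j:|y-\bt_j^T\x|\leq\sigma\}\big| .
\]

\begin{assumption}\label{ass:overlap}
We have $\kappa M^3L^2\leq c_0$ and $N\geq C_0n\log^3N$, where $L=\log(n/\delta)$ and $\delta\in[1/N,1/2]$. The constant $c_0$ is small enough and $C_0$ is large enough in terms of $d$ and $A$.
\end{assumption}

Both assumptions are in force in this section, and we scale so that $\sigma=1$. The constants are chosen in the order $\epsilon$, $C_1$, $\rho$, $C_3$ and then $c_0,C_0$.

\subsection{Success of the localization}

We use the relative Vapnik--Chervonenkis inequality in the following form.

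\begin{fact}[{see \cite[Sect.~5]{BBL}}]\label{fact:vc}
For a class of sets of VC dimension at most $C$ and $N$ independent samples, with probability at least $1-N^{-4}$, every set $F$ in the class contains at most $2N\Pr(F)+C\log N$ samples.
\end{fact}

Choose $\epsilon\geq1$ such that $\Pr(|\xi|>\epsilon\mid\x,q)\leq1/4$. Define the \emph{level} of a point by $\ell_i=1+\lfloor|\xi_i|\rfloor$, and let $D=10A\rho$ with $\rho\geq\epsilon$. A point is \emph{clean} if $|e_i(\bt_k)|>D\ell_i$ for all $k\neq q_i$. Until $\rho$ is fixed, the constants $c,C$ do not depend on it.

\begin{lemma}\label{lem:regular}
With probability at least $1-C/N$, the following hold for all $j$, $\w$ and $\bv\neq0$, with $\eta=C(D\kappa+m^{-1}\log^3N)$.
\begin{enumerate}
\item[(i)] At most $3Am/2$ points have $q_i=j$. At least $2m/(3A)$ of them have $|\xi_i|\leq\epsilon$, and $\sum_{q_i=j}\ell_i^2\leq Cm$.
\item[(ii)] For $t\geq1$, at most $C(mt/\|\w-\bt_j\|+\log N)$ of these points have $|e_i(\w)|\leq t$. For $t>0$, at most $C(mt+\log N)$ of them have $|\bv^T\x_i|\leq t\|\bv\|$.
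\item[(iii)] The sum of $\ell_i^2$ over the points with $q_i=j$ that are not clean is at most $\eta m$.
\item[(iv)] If $\bt_j$ is a nearest mode to $\w$, the sum of $\ell_i^2$ over the points with $q_i\neq j$ and $|e_i(\w)|\leq D\ell_i$ is at most $\eta m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\x$, mode $k$ and level $\ell$ occur together with probability at most $Ce^{-\ell^2/4}/n$. For such a point, $|e(\w)|\leq t$ implies $|(\bt_k-\w)^T\x|\leq t+\ell$. Hence
\[
\Pr\big(q=k,\ \text{level }\ell,\ |e(\w)|\leq t\big)\leq\frac Cn\,e^{-\ell^2/4}\,\frac{t+\ell}{\|\w-\bt_k\|}.
\]
In (iv) we have $\|\w-\bt_k\|\geq\|\bt_j-\bt_k\|/2$. Summing over levels and modes thus bounds the expectations in (iii) and (iv) by $CD\kappa m$. The expectations in (ii) and that of the sum in (i) are bounded in the same way.

With probability at least $1-1/N$, all levels are at most $C\sqrt{\log N}$. For fixed $j$ and $\ell$, the sets involved form a class of bounded VC dimension. Apply Fact~\ref{fact:vc} to each of these classes, and to the classes of (ii) without fixing the level. In the weighted sums the additive terms total at most $C\log^{5/2}N$. The two counts in (i) follow from Chernoff's bound.
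\end{proof}

For any fixed $\rho$, Assumption~\ref{ass:overlap} makes $\eta$ as small as needed. In particular, we take $D^2\eta\leq1$.

\begin{lemma}\label{lem:steps}
For suitable $C_1$ and $\rho$, on the event of Lemma~\ref{lem:regular}, Steps 1 and 2 succeed in time $O(nN\log n+n^C)$. After renumbering, $\|\ba_j-\bt_j\|\leq C_1\leq\rho/2$.
\end{lemma}
\begin{proof}
\emph{Step 1.} By (i), the face containing $\bt_j$ is selected. Every point $\w$ of a selected face has $\Phi(\w)\geq m/(3A)$. By (ii) and (iv), it is within a constant $C_1$ of its nearest mode. The modes are at mutual distances at least $1/\kappa>4C_1$ and faces are convex. So exactly one point is kept within $C_1$ of each mode.

\emph{The cores.} Take $\rho\geq2(\epsilon+C_1)$. The boxes are disjoint for small $\kappa$. All points have $r_i\leq\ell_i+C_1$. A clean point of mode $j$ has $|e_i(\ba_k)|>9A\rho\ell_i$ for $k\neq j$. It is therefore in $K_j$ if $r_i\leq\rho$, and in no core otherwise. By (iv) at $\w=\bt_j$, the core $K_j$ contains at most $\eta m$ points of other modes. With (i) and (iii), this proves \eqref{eq:size}. It follows that $\tau_i\leq D^2\ell_i^2$ for all $i$.

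\emph{The gain.} Let $\bt_j$ be a nearest mode to $\w$, and consider the points outside $K_j$. Those of other modes contribute at most $D^2\eta m\leq m$ to $G_\tau(\w)$ by (iv). Those of mode $j$ that are not clean contribute at most $m$ by (iii). The clean ones have $r_i>\rho$, hence $\tau_i\leq4(\ell_i+C_1)^2$, and contribute at most $Cm$ by (i). Also, $\sum_{i\in K_j}\tau_i=\lambda+\sum_{i\in K_j}r_i^2\leq\lambda+Cm+\rho^2\eta m$. Altogether,
\[
G_\tau(\w)\leq\lambda+C_2m-\sum_{i\in K_j}\min\{e_i(\w)^2,\tau_i\},
\]
where $C_2$ does not depend on $\rho$.

If $\w\notin B_j$, then $\|\w-\bt_j\|\geq\rho/2$. By (ii), for a small constant $c\leq1$ and $\rho\geq1/c$, at least $m/(4A)$ points of $K_j$ have $|e_i(\w)|>c\rho$. The last sum is then at least $c^2\rho^2m/(4A)$. Fix $\rho$ so large that this exceeds $(C_2+1)m$. Then also $\lambda/2\geq(C_2+1)m$, and both parts of \eqref{eq:test} hold with a margin $m$.

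Finally, $\sum_i\tau_i=O(N)$, so Fact~\ref{fact:count} is used with $O(nN)$ slabs and $R=O(n)$.
\end{proof}

\subsection{The undecided points}

At the last round, the classification of a point depends on the centers at a precision of about $1/m$. A single point can move a center by that much, so the centers cannot be treated as independent of the data. However, an undecided point has never been used in an update of the centers. We exploit this with a leave-out argument, of the kind familiar from sample compression.

To remove the dependence of the starting point on the data, define a \emph{reference run} with centers $\tilde\ba_j^t$ and sets $\widetilde H_i^t$. It starts from $\tilde\ba_j^0=\bt_j$, uses $8\rho_t$ instead of $2\rho_t$ in \eqref{eq:H}, and performs no checks. If a least squares fit is not unique, or is farther than $4\rho$ from $\bt_j$, it is replaced by $\bt_j$. Call a sequence of centers \emph{admissible} if it starts at the $\bt_j$ and stays within $4\rho$ of them.

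\begin{lemma}\label{lem:indep}
\begin{enumerate}
\item[(i)] Let $S\subseteq I$, and let $f\geq0$ be a function of $(\widetilde H_i^t,\ell_i)_{i\in S}$ that vanishes unless all points of $S$ are undecided. Then $\E f$ is at most the supremum, over fixed admissible sequences, of the expectation of $f$ when the sets are computed from that sequence.
\item[(ii)] For a fixed admissible sequence and $j\neq k$,
\[
\Pr\big(j,k\in\widetilde H_i^t,\ \ell_i=\ell\big)\leq C\,\frac Mn\,\kappa_{jk}\,\rho_t\,e^{-\ell^2/4}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Points undecided at round $t$ were undecided at all earlier rounds. If $f>0$, induction shows that the run on $I\setminus S$ has the same centers up to round $t$. Hence $f$ is at most its value computed from the centers of that run. These centers are admissible and independent of the points of $S$, so it suffices to condition on them.

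(ii) Given $\x$ and $y$, at most $2M$ modes are compatible with level $\ell$. So, given $\x$, the density of $y$ restricted to level $\ell$ is at most $2A^2(M/n)e^{-(\ell-1)^2/2}$. Round $0$ ensures that
\begin{equation}\label{eq:near}
|e_i(\bt_j)|\leq\ell_i+8\rho\qquad\text{for all }j\in\widetilde H_i^t .
\end{equation}
If $j,k\in\widetilde H_i^t$, the absolute residuals of $\tilde\ba_j^t$ and $\tilde\ba_k^t$ differ by at most $8\rho_t$.

If these residuals have the same sign, then $|(\tilde\ba_j^t-\tilde\ba_k^t)^T\x|\leq8\rho_t$. This has probability at most $C\kappa_{jk}\rho_t$, because $\|\tilde\ba_j^t-\tilde\ba_k^t\|\geq\|\bt_j-\bt_k\|/2$ for small $\kappa$. In addition, \eqref{eq:near} confines $y$ to an interval of length $C\ell$.

If they have opposite signs, then $y$ is confined to an interval of length $8\rho_t$. In addition, \eqref{eq:near} gives $|(\bt_j-\bt_k)^T\x|\leq C\ell$, which has probability at most $C\ell\kappa_{jk}$.

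Multiplying by the density bound in both cases proves the claim.
\end{proof}

\begin{lemma}\label{lem:rounds}
For a suitable $C_3$, with probability at least $1-C\delta$, Steps 1--3 succeed, Step~3 takes time $O(nN)$, and $H_i^T\subseteq\widetilde H_i^T$ for all $i$.
\end{lemma}
\begin{proof}
Let $U_j^t$ be the sum of the levels of the points that are undecided in the reference run at round $t$ and have $j$ as a candidate. Write $\exp(U_j^t)=\prod_i(1+f_i)$, where $f_i=e^{\ell_i}-1$ for these points and $f_i=0$ for the others. Expanding the product and applying Lemma~\ref{lem:indep} to each term gives
\[
\E\exp(U_j^t)\leq(1+CM\kappa\rho_t/n)^N\leq\exp(CM\kappa m\rho_t).
\]
Let $c_1$ be a small constant and $C_3=2/c_1$. Assumption~\ref{ass:overlap} gives $\rho\geq C_3L/m$, so $C_3L\leq m\rho_T<2C_3L$. For small $M\kappa$, Markov's inequality yields $\Pr(U_j^t>c_1m\rho_t)\leq\exp(-2^{T-t}L)$. Hence, with probability at least $1-2\delta$,
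\begin{equation}\label{eq:load}
U_j^t\leq c_1m\rho_t\qquad\text{for all }j\in\Q,\ t\leq T.
\end{equation}

Assume \eqref{eq:load} and the event of Lemma~\ref{lem:regular}. Clean points are decided at round $0$ of the reference run. By Lemma~\ref{lem:regular}(i)--(iii), for each $\bv$, at least $m/(4A)$ clean points of mode $j$ have $|\bv^T\x_i|\geq c\|\bv\|$. Thus any Gram matrix that includes the clean points of a mode has an inverse of norm at most $C/m$.

Fix an optimal partition, with fits $\w_j^*\in B_j$ and labels $p_i^*$. We show by induction that the algorithm reaches round $t$, that $\|\tilde\ba_j^t-\w_j^*\|\leq2\rho_t$, and that $H_i^t\subseteq\widetilde H_i^t$. The first two claims hold at $t=0$.

Assume them at round $t$. Lemma~\ref{lem:contract} gives $\|\ba_j^t-\w_j^*\|\leq\rho_t$ and $p_i^*\in H_i^t$. Since $p_i^*$ is a best mode for point $i$, every $j\in H_i^t$ and $k\in\Q$ satisfy
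\[
|e_i(\w_j^*)|\leq|e_i(\w_k^*)|+4\rho_t,\qquad\text{hence}\qquad
|e_i(\tilde\ba_j^t)|\leq|e_i(\tilde\ba_k^t)|+8\rho_t .
\]
With the inclusion at the previous round, this proves $H_i^t\subseteq\widetilde H_i^t$. By \eqref{eq:near}, the left-hand side of \eqref{eq:contract} is then at most $CU_j^t/m$. This is at most $\rho_{t+1}$ for small $c_1$, so the check succeeds. Since $p_i^*\in\widetilde H_i^t$, identity \eqref{eq:normal} also applies to the reference run. Its next fit is within $CU_j^t/m\leq\rho_{t+1}$ of $\w_j^*$ and is not replaced. This completes the induction.

Round $0$ takes $O(nN)$ operations. Round $t+1$ visits only undecided points and updates the second moments. It takes $O(n+\sum_jU_j^t)=O(n+N2^{-t})$ operations.
\end{proof}

\subsection{Running time}

By Lemma~\ref{lem:indep}(ii) and $m\rho_T\leq CL$, for any fixed admissible sequence,
\begin{equation}\label{eq:gamma}
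\Pr(j,k\in\widetilde H_i^T)\leq\gamma_{jk}/N,\qquad
\gamma_{jk}=C_4ML\kappa_{jk},\qquad\sum_{k\neq j}\gamma_{jk}\leq\gamma:=C_4ML\kappa .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $d$ and $A$. Under Assumptions \ref{ass:model}--\ref{ass:overlap}, with probability at least $1-C\delta$, Algorithm~\ref{alg:main} returns an exact global minimizer of \eqref{eq:sw} after at most
\[
C\,(nN\log n+n^C)
\]
operations. Whether or not the assumptions hold, it never returns a suboptimal solution.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sound} and Lemmas \ref{lem:steps} and \ref{lem:rounds}, only the time of Step~4 remains to be bounded. Consider the undecided points of the reference run at round $T$. By Lemma~\ref{lem:indep}, the expected number of them with level above $3\sqrt L$ is at most $Cn\gamma e^{-2L}\leq C\delta$. By \eqref{eq:near}, each of the others has at most $h=CM\sqrt L$ candidates.

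We count the connected sets of $s$ undecided points with at most $h$ candidates each. Such a set has a rooted ordered spanning tree. There are at most $4^s$ shapes and $N^s$ ways to place distinct indexes on a shape. For a given placement, apply Lemma~\ref{lem:indep}(i) and integrate from the leaves to the root. By \eqref{eq:gamma}, a point is undecided and shares a candidate with its parent with probability at most $h\gamma/N$. The root is undecided with probability at most $n\gamma/N$. The expected number of such sets is therefore at most $n(4h\gamma)^s$.

Outside an event of probability $C\delta$, every component of Step~4 is one of these sets. Its time is then bounded by a random variable of expectation at most
\[
Cn+Cn\sum_{s\geq1}s\,(4h^2\gamma)^s\leq Cn,
\]
because $4h^2\gamma\leq C\kappa M^3L^2\leq1/2$. By Markov's inequality, this variable is at most $Cn/\delta\leq CnN$ with probability at least $1-\delta$.
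\end{proof}

\begin{remark}
No general position of the modes is needed. If their mutual distances are at least $\Delta$, then $M\leq n$ and $\kappa\leq n\sigma/\Delta$, so $\sigma\leq c_0\Delta/(n^4L^2)$ always gives the overlap condition. For fixed $\delta$, the admissible noise level does not decrease with $N$.
\end{remark}

\section{Bounded-error estimation as the dual problem}
\label{sec:dual}

The dual of the relaxation maximizes $\sum_i\tau_i-n\beta$ subject to $\sum_{i\in P}\tau_i-\LS(P)\leq\beta$ for all $P$. The best $\beta$ is $\max_{\w}G_\tau(\w)$, and negative thresholds can be replaced by zero. The value of the relaxation is therefore
\begin{equation}\label{eq:dual}
J_{\rm BE}=\max_{\tau\geq0}\Big\{n\min_{\w\in\R^d}S_\tau(\w)-(n-1)\sum_{i\in I}\tau_i\Big\}\leq J^* .
\end{equation}
This is the standard bound of column generation. The next result shows that it is typically exact.

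\begin{theorem}\label{thm:dual}
Under Assumptions \ref{ass:model}--\ref{ass:overlap}, $J_{\rm BE}=J^*$ with probability at least
\[
1-C\delta-CM^2L^2\sum_{j\neq k}\kappa_{jk}^2 .
\]
In that case, for any optimal $\tau$, all $n$ vectors of any minimizer of \eqref{eq:sw} are global minimizers of the same saturated loss $S_\tau$.
\end{theorem}
\begin{proof}
Form the bipartite graph that joins each undecided point to its candidates at round $T$. A cycle consists of $s\geq2$ distinct modes and $s$ distinct points. Let $\boldsymbol\Gamma$ be the symmetric matrix with entries $\gamma_{jk}$ and zero diagonal. Its spectral radius is at most $\gamma\leq1/2$. By Lemma~\ref{lem:indep}(i) and \eqref{eq:gamma}, the expected number of cycles in the reference run is at most
\[
\sum_{s\geq2}\operatorname{tr}\boldsymbol\Gamma^s\leq\sum_{s\geq2}\gamma^{s-2}\sum_{j\neq k}\gamma_{jk}^2\leq2\sum_{j\neq k}\gamma_{jk}^2 .
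\]
By Lemma~\ref{lem:rounds}, with the stated probability, all checks succeed and the graph of the algorithm is a forest.

Let $z$ solve the relaxation. By Lemmas \ref{lem:local} and \ref{lem:contract}, the weights of the sets with fits in $B_j$ define a random set $P_j$ with $I_j^T\subseteq P_j\subseteq\{i:j\in H_i^T\}$. Also, $\sum_j\Pr(i\in P_j)=1$ for every $i$. We couple these sets by the usual gluing of marginals on a tree \cite{WJ}. Root each tree at a mode and draw its set. For each child point $i$ that is not in this set, choose one of its child modes $j$ with probability proportional to $\Pr(i\in P_j)$. Draw the set of the chosen mode conditionally on containing $i$. Draw the sets of all other child modes, including those below points already taken, conditionally on not containing their parent point. Continue down the tree.

Each $P_j$ keeps its distribution, and the sets always partition $I$. The expected cost of this partition is $J_{\rm BE}$, so $J^*\leq J_{\rm BE}$.

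For the last claim, $\min_je_i(\w_j)^2\geq\tau_i-\sum_j(\tau_i-e_i(\w_j)^2)_+$ for all $i$. At a minimizer, this gives $J^*\geq\sum_i\tau_i-\sum_jG_\tau(\w_j)\geq J_{\rm BE}$. Equality forces every $\w_j$ to maximize $G_\tau$.
\end{proof}

We now apply both theorems to modes drawn uniformly in a cube and regressors kept away from the origin, as in the experiments of \cite{Lauer18}.

\begin{corollary}
Fix $d\geq2$ and $A$. Let the $\bt_j$ be independent and uniform in $[-1,1]^d$. Given them, let Assumption~\ref{ass:model} hold with $\|\x\|_1\geq1/A$. Suppose that $\sigma\leq1/(n\log^7n)$ and $N\geq C_0n\log^3N$, and take $\delta=1/n$. With probability tending to one as $n\to\infty$, Algorithm~\ref{alg:main} returns a global minimizer in time $O(nN\log n+n^C)$ and $J_{\rm BE}=J^*$.
\end{corollary}
\begin{proof}
The following bounds hold with probability tending to one. A slab $\{\bt:|y-\bt^T\x|\leq\sigma\}$ has probability at most $C\sigma$, so Fact~\ref{fact:vc}, applied to the $\bt_j$, gives $M\leq C\log n$. A ball of radius $s$ has probability at most $s^2$. Hence all mutual distances exceed $s_0=1/(n\sqrt{\log n})$, and every ball of radius $s$ contains at most $C(ns^2+\log n)$ modes. Summing over dyadic $s\geq s_0$ gives $\kappa\leq C\sigma n\log^{3/2}n$. Thus $\kappa M^3L^2\to0$.

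The expectation of $\|\bt_j-\bt_k\|^{-2}$, restricted to distances above $s_0$, is at most $C\log n$. By Markov's inequality, $\sum_{j\neq k}\kappa_{jk}^2\leq\sigma^2n^2\log^2n$. Theorems \ref{thm:main} and \ref{thm:dual} now apply.
\end{proof}

The typical gap between adjacent predictions of such a system is of order $1/n$. The corollary thus allows a noise level within a polylogarithmic factor of this gap.

\section{Computational limits}
\label{sec:limits}

In this section, algorithms receive the data with polynomially many bits.

\subsection{Constant overlap}

\begin{theorem}\label{thm:np}
There is a constant $A$ for which the following holds, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No polynomial-time algorithm computes $J^*$ with probability at least $2/3$ for all systems that satisfy Assumption~\ref{ass:model} with $d=2$, $\kappa\leq1$, $M\leq4$ and $N=n^{50}$.
\end{theorem}
\begin{proof}
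We reduce from the maximum cut problem on a graph with vertices $1,\dots,k$ and edge set $E$. Each vertex will be a pair of modes with two optimal fits, and edges will act where these pairs cross.

\emph{The system.} Let $\Delta=1/(6k^3)$, $s_g=(2kg^2+g)\Delta$ and $f_g(u)=s_gu-s_g^2$. Then
\[
f_g(u)-f_h(u)=(s_g-s_h)(u-s_g-s_h).
\]
For $g\neq h$, the sum $s_g+s_h$ determines $g+h$ and $g^2+h^2$. So the crossings lie in $(0,1]$ at mutual distances at least $\Delta$. Set $\sigma=\Delta^2/100$ and $\omega=k^{-20}$. Let $u$ have density one on the window $[s_g+s_h,s_g+s_h+\omega]$ of each edge $\{g,h\}$, and spread the remaining mass uniformly on $[-1,0]$. On this support the lines are at least $50\sigma$ apart, except for $f_g$ and $f_h$ in their own window.

Let $\x=(1,u)/3$ and $y=f_g(u)+\sigma\zeta$. Here $g$ is uniform, and $\zeta$ is the sum of independent uniform variables on $\{-1,0,1\}$ and $[-1/10,1/10]$. Attribute the point with equal probabilities to one of two modes, with lines $f_g$ and $f_g+\sigma$. This system has $n=2k$, $M\leq4$ and $\kappa\leq1/3+2k\sigma/(3\Delta)\leq1$. It satisfies Assumption~\ref{ass:model} with an absolute constant $A$.

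\emph{One vertex.} For a finite multiset $Z\subset\R$, let $\varphi(Z)=\E\min\{25,\min_{z\in Z}(\zeta-z)^2\}$. Projecting $Z$ on $[-1.1,1.1]$ does not increase $\varphi$ and makes the cap inactive. The variance of $\zeta$ is $2/3+1/300$. Splitting its law at a fraction $p$ of the middle bump reduces the error by
\[
\frac{(1+p(1-p)/10)^2}{2+p(1-p)},
\]
and splitting off the outer fraction $p$ of an outer bump reduces it by $p(1+(1-p)/10)^2/(3-p)$. Both are at most $1/2$, with equality only for a split between bumps. So the best pairs are $Z_\pm=\pm\{-1,1/2\}$, with value $\varphi_*=1/6+1/300$. Near $Z_\pm$, $\varphi$ is a positive definite quadratic. By compactness, a pair in $[-7,7]$ at distance $t$ from $\{Z_+,Z_-\}$ has $\varphi\geq\varphi_*+ct^2$.

For $|Z|\neq2$, we have $\varphi(Z)+(|Z|-2)/4\geq\varphi_*+1/20$. This follows from the cap if $|Z|=0$, from the variance if $|Z|=1$, and from $\varphi\geq0$ if $|Z|\geq3$. Finally, $\psi:=\varphi_*-\varphi(Z_+\cup Z_-)\geq1/12$.

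\emph{The population cost.} For a family $W$ of $n$ lines, let $F(W)=\E\min\{25,\min_je(\w_j)^2/\sigma^2\}$. For signs $\chi\in\{+,-\}^k$, let $W_\chi$ consist of the lines $f_g+\sigma z$ with $z\in Z_{\chi_g}$. At the crossing of an edge, each of its two vertices saves $\psi$ if their signs differ, and nothing otherwise. Within the window, this changes by $O(\omega/\sigma)$. Hence
\begin{equation}\label{eq:cut}
F(W_\chi)=\varphi_*-\frac{2\psi\omega}k\operatorname{cut}(\chi)+o(\omega/k).
\end{equation}

Now take any $W$ with $F(W)\leq\varphi_*+\omega$. For $u\in[-1,0]$, let $Z_g$ collect the offsets from $f_g(u)$, in units of $\sigma$, of the predictions within $7\sigma$ of it. The conditional cost is $k^{-1}\sum_g\varphi(Z_g)$ and $\sum_g|Z_g|\leq2k$. By the inequalities above, this cost is at least $\varphi_*$. Its average excess is $O(\omega k^2)$. So, for at least half of the $u\in[-1,0]$, every $Z_g$ is a pair within $\vartheta=O(\sqrt{\omega k^3})$ of $Z_+$ or $Z_-$.

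Each line of $W$ is then within $\vartheta\sigma$ of one of the $4k$ lines $f_g+\sigma z$, $z\in Z_+\cup Z_-$, on a set of measure at least $1/(8k)$. It is therefore within $O(k\vartheta\sigma)$ of that line on $[-1,2]$. Looking at one of the above values of $u$ shows that these lines form some $W_\chi$. On $[-1,0]$, $W$ costs at least as much as $W_\chi$. On the windows, their costs differ by $O(\omega|E|k\vartheta)=o(\omega/k)$. Thus $\inf F$ is given by \eqref{eq:cut} with the maximum cut.

\emph{Sampling.} The sublevel sets of the capped loss are unions of $n$ strips, a class of VC dimension $O(n\log n)$. With probability tending to one, the empirical version of $F$ is therefore within $o(\omega/k)$ of $F$, uniformly in $W$. Rounding the data does not affect this bound, since $(u,y)$ has bounded support and density $O(1/\sigma)$. The cap only lowers the cost and is inactive at $W_\chi$. Hence $J^*/(N\sigma^2)=\inf F+o(\omega/k)$, which determines the maximum cut for large $k$.
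\end{proof}

\subsection{Growing dimension}

Here we use the continuous learning with errors (CLWE) problem of \cite{CLWE}. A sample is a pair $(\bu,z)$, where $\bu\in\R^{d-1}$ has density $\exp(-\pi\|\bu\|_2^2)$. Either $z$ is uniform on $\R/\mathbb Z$ and independent of $\bu$, or $z=2\sqrt d\,\bv^T\bu+\zeta\bmod1$. In the second case, $\bv$ is a hidden Euclidean unit vector and $\zeta$ is centered Gaussian with variance $\beta^2/(2\pi)$. It is proved in \cite{CLWE} that, for inverse polynomial $\beta$, an efficient distinguisher gives a polynomial-time quantum algorithm that approximates the length of the shortest vector of any lattice within a polynomial factor.

\begin{theorem}\label{thm:lattice}
Fix an integer $b\geq3$. For each $d$, consider a system with $n=d$ equiprobable modes, regressors $\x=(1,\bu)$ with $\bu$ as above, and $\mathcal N(0,\sigma^2)$ noise, all independent. Let $N=d^b$, $d^{-b}\leq\sigma\leq1$ and $\|\bt_j\|\leq d^b$, with parameters computable in polynomial time. Suppose that a polynomial-time algorithm returns a lower bound on $J^*$ for every data set, and that this bound is at least $J^*/2$ with probability at least $1/2$ on data from these systems. Then the above quantum algorithm exists.
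\end{theorem}
\begin{proof}
Set $Y=d^{b+2}$ and $\beta=d^{-2b-6}$. For each CLWE sample, generate $y$ from $\x=(1,\bu)$ with the system. Keep $(\x,y)$ if $z-y/Y$ is within $\beta$ of an integer. Use $N/\beta$ samples and run the algorithm on the first $N$ points kept. Answer ``uniform'' if $N$ points are available and the bound is at least $N\sigma^2/(64n^2)$.

In the uniform case, points are kept with probability $2\beta$, independently of $(\x,y)$. With probability $1-o(1)$ there are enough of them, and they follow the system. For any $n$ models, the smallest absolute residual is below $\sigma/(4n)$ with probability at most $1/5$. These events have VC dimension $O(d^2\log d)=o(N)$. Hence $J^*\geq N\sigma^2/(32n^2)$ with probability $1-o(1)$, and the answer is ``uniform'' with probability at least $1/2-o(1)$.

In the other case, with probability $1-o(1)$, all samples have $|y|\leq Y$, $|\bv^T\bu|\leq\log d$ and $|\zeta|\leq\beta\log d$. Every point kept then satisfies
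\[
\big|y-Y(2\sqrt d\,\bv^T\bu-k)\big|\leq Y\beta(1+\log d)\leq d^{-b-3}
\]
for an integer $k$ with $|k|\leq2\sqrt d\log d+2$. For large $d$, these are at most $n$ linear models in $\x$. So $J^*<N\sigma^2/(64n^2)$ and the answer is not ``uniform''.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

For independent low-dimensional data from weakly overlapping modes, certified global optimality does not require a time exponential in the number of modes. For large $N$, it costs about as much as one evaluation of the objective, up to a logarithmic factor in $n$. Bounded-error estimation, so far an alternative to the switching problem, supplies the certificate and is typically its exact dual.

The results are theoretical: the constants were not optimized and grow quickly with $d$. Three issues remain open. The first is to remove the logarithmic factors from the overlap condition. The second is to replace independent data by one trajectory of a switched dynamical system, where the certificate stays valid but Lemma~\ref{lem:indep} no longer applies. The third is the complexity for random modes and Gaussian noise above the level $1/n$, which Theorem~\ref{thm:np} does not cover.

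\end{document}
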